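# The Gradient Complexity of Private Federated Learning: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The SoteriaFL framework of Li, Zhao, Li and Chi gives privacy, utility, communication and gradient-complexity guarantees for nonconvex federated learning. We determine how far the last of these can be improved. Suppose that $n\ge2$ clients each hold $m$ smooth Lipschitz losses in dimension $d$, and that their messages satisfy record-level $(\epsilon,\delta)$-local differential privacy. With normalized problem constants, finding a point of gradient norm $\alpha$ takes

$$\widetilde\Theta\Big(\frac1{\alpha^2}\Big[\min\Big\{\sqrt{nm},\frac1\alpha\Big\}+\min\Big\{\sqrt n,\frac1\alpha\Big\}\Big(\sqrt d+\frac d{m\epsilon}\Big)\Big]\Big)$$

gradient evaluations. This holds in every dimension above a polylogarithmic threshold, and for all small $\alpha$ down to the best known private accuracy. The lower bound allows unlimited communication, interaction and hidden client memory. The upper bound works with any unbiased compressor. As a consequence, when $nd\le m^2$, the utility of SoteriaFL at constant $\epsilon$ and constant compression cannot be improved beyond logarithms with polylogarithmically many passes over the data. Its gradient complexity can be improved by a polynomial factor in moderate dimension.

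## 1 Introduction

Federated learning (FL) trains a model on data that stay with their owners. With $n$ clients holding $m$ records each, the training problem is

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m f_{i,j}(x),\tag{1}$$

where $f_{i,j}$ is the nonconvex loss of record $j$ on client $i$. The aim is a point $\hat x$ whose *utility* $\mathbb E\|\nabla f(\hat x)\|^2$ is at most $\alpha^2$. In this section, the smoothness constant, the gradient bound and the initial gap equal one, and logarithms are omitted.

### 1.1 Motivation: privacy-utility-computation trade-offs

**Privacy and utility.** Under local differential privacy (LDP), each client protects its records from the server and from the other clients. Put

$$\rho:=\frac{\sqrt d}{\sqrt n\,m\epsilon}.$$

SoteriaFL [16] attains utility $\sqrt{1+\omega}\,\rho$ with compressors of variance parameter $\omega$. Without compression, Lowy et al. [17], building on Arora et al. [3], attain $\rho^{4/3}$.

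**Computation.** Li et al. [16] recommend the SVRG and SAGA versions of SoteriaFL partly because they evaluate few gradients. Their Table 2 lists $(1+\tau)m^{2/3}/\alpha^2$ evaluations per client, where $\tau=(1+\omega)^{3/2}/\sqrt n$. At a fixed accuracy, this count depends on neither $d$ nor $\epsilon$, which suggests that privacy might cost no computation.

**Goal.** We ask the following question.

> *How many gradients must an LDP protocol evaluate to reach a given utility, if its estimators and messages may be arbitrary?*

Earlier lower bounds do not answer it. Without privacy or a gradient bound, the complexity is $nm+\sqrt{nm}/\alpha^2$. This rate is attained by SPIDER [13], and Peng et al. proved it optimal for individually smooth losses (see the account in [20, Section 5]). Acharya et al. [1] study convex problems in which every stochastic gradient is privatized separately.

The closest work is by Menart and Nikolov [18], who consider one data holder, convex losses and excess risk $\alpha$. They prove an $\Omega(\sqrt d/\alpha)$ bound for smooth losses. For nonsmooth losses they prove $\Omega(\min\{\sqrt d/\alpha^2,d\})$, assuming that gradients are accessed only through privatized minibatches. That assumption excludes the unprivatized snapshots and tables that SoteriaFL keeps across rounds.

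**Table 1.** Total gradient evaluations over all clients.

| Result | Privacy | Gradient evaluations | Remark |
|---|---|---|---|
| [13]; Peng et al. | none | $\Theta(nm+\sqrt{nm}/\alpha^2)$ | no gradient bound |
| [18] | central | $\Omega(\sqrt d/\alpha)$ | smooth convex, excess risk |
| SoteriaFL-SVRG/SAGA [16] | LDP | $O((1+\tau)nm^{2/3}/\alpha^2)$ | at $\alpha^2=\sqrt{1+\omega}\,\rho$ |
| Theorems 1 and 2 | LDP | $\Theta(\sqrt{n(m+d)}/\alpha^2)$ | $nm\le\alpha^{-2}$ |
| Theorems 1 and 2 | LDP | $\Theta(\alpha^{-3}+\sqrt{nd}/\alpha^2)$ | $n\le\alpha^{-2}\le nm$ |
| Theorems 1 and 2 | LDP | $\Theta((\sqrt d+\frac d{m\epsilon})/\alpha^3)$ | $\alpha^{-2}\le n$ |

### 1.2 Our contributions

1. We prove a lower bound for every LDP protocol (Theorem 1). The costs of privacy and of client heterogeneity multiply, which produces the factor $\sqrt{nd}$. When $m\epsilon<\sqrt d$, the cost becomes linear in $d/\epsilon$. Neither effect occurs with a trusted curator.
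2. We give an algorithm that matches the bound up to logarithms for all utilities down to $\rho^{4/3}$, with any unbiased compressor (Theorem 2).
3. We deduce a trade-off between utility and passes over the data, and the optimal value of the gradient complexity tabulated in [16] (Corollaries 1 and 2).

## 2 Preliminaries

Norms are Euclidean, and supports of functions are closed. Throughout, $0<\epsilon\le1$ and $0<\delta<1$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides fixed powers of

$$\iota:=2+\log\Big(\frac{nmd}{\epsilon\delta}\Big(1+\frac G\alpha\Big)\Big(1+\frac{L\Delta}{\alpha^2}\Big)\Big).$$

**Assumptions about the functions.** We use the function class of [16].

**Assumption 1.** Every $f_{i,j}$ has an $L$-Lipschitz gradient, and $\|\nabla f_{i,j}(x)\|\le G$ for all $x$.

A *dataset* is a family $(f_{i,j})$ satisfying Assumption 1. It is *admissible* if also $f(0)-\inf f\le\Delta$.

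**Protocols.** The clients and the server have independent random coins. They take turns posting messages to a common transcript. The number of turns is finite but arbitrary, and messages may have any length. During its turn, client $i$ may make finitely many adaptive queries $(j,x)\mapsto(f_{i,j}(x),\nabla f_{i,j}(x))$. It remembers everything it has seen. The server posts $\hat x$ last.

A protocol is *$\alpha$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\alpha^2$ on every admissible dataset. Its *gradient complexity* $Q$ is the supremum, over admissible datasets, of the expected total number of queries.

**Local differential privacy.** The following is the record-level notion used in [16, 17].

**Definition 1.** A protocol is $(\epsilon,\delta)$-LDP if the following holds for each client $i$, whenever the data and coins of all other parties are fixed. If $\Pi$ and $\Pi'$ are the transcripts on two datasets that differ in one record of client $i$, then $\Pr(\Pi\in E)\le e^\epsilon\Pr(\Pi'\in E)+\delta$ for all events $E$.

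**Compression operator.** An $\omega$-compressor is a random map with $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$. Each call uses fresh randomness.

Our bounds are stated in terms of

$$Q^\star:=\frac{L\Delta}{\alpha^2}\Big[\min\Big\{\sqrt{nm},\frac G\alpha\Big\}+\min\Big\{\sqrt n,\frac G\alpha\Big\}\Big(\sqrt d+\frac d{m\epsilon}\Big)\Big].\tag{2}$$

## 3 Warm-up: The Cost of One Private Average

Suppose that each record supplies a vector $\varphi_{i,j}$ of norm at most $c$, and that we want their mean with squared error $O(c^2/N)$. Algorithm 1 subsamples, perturbs and then compresses. Its third step is the repeated residual compression of Huang et al. [14].

**Algorithm 1.** $\mathsf{PrivAvg}(\varphi,c,N)$, with parameters $\gamma\ge1$ and $\delta_0\in(0,1)$. Set

$$r=\min\{n,\gamma N\},\quad \sigma^2=\frac r{dN},\quad \varkappa=3\sqrt{\log(2/\delta_0)},\quad p=\min\Big\{1,\frac N{rm}+\frac{\varkappa}{\sigma m}\Big\}.$$

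1. Each client participates independently with probability $r/n$.
2. A participant includes each record in a minibatch $\mathcal I$ independently with probability $p$. It forms $g_i=\frac1{pm}\sum_{j\in\mathcal I}\varphi_{i,j}+\mathcal N(0,c^2\sigma^2I)$.
3. Starting from $s_i=0$, it repeats the following $\lceil(1+\omega)\log(3n^3N)\rceil$ times: send $\mathcal C(g_i-s_i)$, and add $1/(1+\omega)$ times this message to $s_i$.
4. The server returns $\frac1r\sum_i s_i$, summed over the participants.

**Lemma 1.** *For $N\ge1$, Algorithm 1 has mean squared error at most $9c^2/N$. In expectation it reads at most $\min\{nm,N\}+\varkappa\sqrt{drN}$ records. If $\epsilon_0:=\frac{2\varkappa}m\sqrt{dN/r}\le1$, then each participant's upload is $(\epsilon_0,\delta_0)$-differentially private.*

With many clients, we obtain $\epsilon_0\le\epsilon$ by taking $\gamma\approx1+d/(m\epsilon)^2$. The average then costs about $N(\sqrt d+d/(m\epsilon))$ records, compared with $N$ without privacy. The next section builds an objective on which every protocol must pay this cost many times.

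## 4 A Lower Bound for All Private Protocols

### 4.1 A chain of locks

The objective contains $K$ secret *keys* $\mu_k\in\mathbb R^D$. Some clients hold noisy *hints* about the keys. The other clients hold *locks*, each of which responds only to queries near its key. Finding a stationary point requires touching every lock, while a query reveals a hint for at most one key.

**Lemma 2 (Chain of locks).** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $K\ge2$ be a power of two and let $D\ge2$. For some $\Gamma=(2\log_2K)^{O(1)}$, there are a closed set $\mathcal X$ and smooth functions*

$$\Phi(x;\mu_1,\dots,\mu_K),\qquad \Psi(x;z_1,\dots,z_K)=-\sum_{k=1}^Kw_k(x)\langle z_k,\varsigma(u)\rangle$$

*on a space of dimension at most $\Gamma D$. Here $u\in\mathbb R^D$ is the first block of $x$, and $\varsigma$ is a fixed map. The construction uses auxiliary randomness, called the passwords, which alone determines $\mathcal X$ and the $w_k$.*

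*The function $\Phi$ depends on $\mu_k$ only through a bump supported on $\{\|u-\mu_k\|\le1/4\}$, called lock $k$. Let $\Phi^{(k)}$ denote $\Phi$ with this bump replaced by zero. Then:*

*(a) $\Phi$ and $\Phi^{(k)}$ are $\Gamma$-smooth and $\Gamma K^{1/3}$-Lipschitz. The smoothness and Lipschitz constants of $\Psi$ are at most $\Gamma\max_k\|z_k\|$. The $w_k$ have pairwise disjoint supports.*

*(b) Suppose that $\|\mu_k\|\le3/2$ and $\|z_k-\mu_k\|\le1/16$ for all $k$. Then $(\Phi+\Psi)(0)-\inf(\Phi+\Psi)\le\Gamma K$, and $\|\nabla(\Phi+\Psi)\|\ge c_0$ outside $\mathcal X$.*

*(c) Fix $k$ and the keys. Let an algorithm adaptively choose $q$ points, receiving at each the values and gradients of $\Phi^{(k)}$ and of $\Psi(\cdot\,;z)$ for all $z$. It chooses a point of $\mathcal X$ with probability at most $qKe^{-D/8}$.*

Chains of hidden directions are standard in nonconvex lower bounds [2, 10], and hidden paths in low dimension go back to [7, 19]. Peng et al. also hide each stage behind weakly informative samples. Our construction nests paths recursively, so that polylogarithmic dimension suffices.

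### 4.2 The hard instance and the lower bound

Let the first $n_1=\lfloor n/2\rfloor$ clients be *hint holders* and the other $n_2=n-n_1$ be *lock holders*. Fix $\Gamma=\iota^{O(1)}$ large enough for Lemma 2 to apply to every $K\le L\Delta/\alpha^2$. Set

$$D=\Big\lfloor\frac d\Gamma\Big\rfloor,\quad \beta=\frac{4\alpha}{c_0},\quad \nu=\min\Big\{\frac{\sqrt{n_1}}{64},\frac G{24\beta\Gamma}\Big\},\quad Z=2+4\nu,\quad \ell=\frac{3\beta\Gamma Z}L.\tag{3}$$

Let $K$ be the largest power of two not exceeding $\Delta/(\beta\ell\Gamma)$. Draw $\mu_k,\zeta_{i,k},\xi_{i,j,k}$ independently from $\mathcal N(0,I_D/D)$, independently of the passwords. Define

$$z_{i,j,k}=\operatorname{clip}_Z\big(\mu_k+\nu\zeta_{i,k}+\nu\xi_{i,j,k}\big),\tag{4}$$

where $\operatorname{clip}_Z$ projects onto the ball of radius $Z$. Ignoring unused coordinates, the losses are

$$f_{i,j}(x)=\begin{cases}\frac n{n_1}\beta\ell\,\Psi(x/\ell;z_{i,j,1},\dots,z_{i,j,K}),& i\le n_1,\\[2pt] \frac n{n_2}\beta\ell\,\Phi(x/\ell;\mu_1,\dots,\mu_K),& i>n_1.\end{cases}\tag{5}$$

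The two noise terms in (4) have different roles. The client noise $\zeta$ forces the protocol to hear from order $\nu^2$ clients. The record noise $\xi$ prevents each of them from saying much in private after reading only a few records.

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds. Suppose that*

$$n\ge2,\qquad \delta\le\frac c{nm},\qquad d\ge\iota^C,\qquad \alpha\le\iota^{-C}\min\Big\{\frac{L\Delta}G,\frac{G^3}{L\Delta}\Big\}.$$

*Then every $\alpha$-accurate $(\epsilon,\delta)$-LDP protocol has gradient complexity $\widetilde\Omega(Q^\star)$.*

The proof, in Appendix A, combines fingerprinting [8, 12] with the decomposition of Fisher information across clients [4, 6, 9]. Menart and Nikolov [18] previously used private mean estimation to bound running time.

Two further difficulties arise here. The number of records that a client reads is hidden and data-dependent, so we need an information bound that is linear in its expectation. Also, the moment at which a lock is touched depends on the key being estimated. We handle this with a randomized stopping rule, in the spirit of the sparse vector technique [11].

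## 5 A Matching Algorithm and Consequences for SoteriaFL

Algorithm 2 runs normalized gradient descent with the tree-based SPIDER estimator of Arora et al. [3]. Its new ingredient is the choice of client and record sampling rates at each level of the tree.

**Algorithm 2.** Set $x^0=0$, $\bar\alpha=\alpha/6$, $T=2\lceil L\Delta/\bar\alpha^2\rceil$, $S=\lceil\log_2(G/\bar\alpha)\rceil$ and $N_s=9(S+1)^24^s$. In Algorithm 1, use $\gamma=1+\iota^Cd/(m\epsilon)^2$ and $\delta_0=\delta/(3T)$. For $t=0,\dots,T-1$:

1. Let $s$ be the largest integer in $\{0,\dots,S\}$ such that $2^s$ divides $t$.
2. If $s=S$, put $\varphi_{i,j}=\nabla f_{i,j}(x^t)$ and $v^t=\mathsf{PrivAvg}(\varphi,2^S\bar\alpha,N_S)$.
3. If $s<S$, put $\varphi_{i,j}=\nabla f_{i,j}(x^t)-\nabla f_{i,j}(x^{t-2^s})$ and $v^t=v^{t-2^s}+\mathsf{PrivAvg}(\varphi,2^s\bar\alpha,N_s)$.
4. Set $x^{t+1}=x^t-(\bar\alpha/L)\,v^t/\|v^t\|$, with $0/0=0$.

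Only sampled vectors $\varphi_{i,j}$ are evaluated. Output a uniformly random iterate among the $T/2$ with the smallest $\|v^t\|$.

**Theorem 2 (Upper bound).** *Let $C$ be a sufficiently large absolute constant. Suppose that $n\ge1$, $\alpha\le\min\{G,L\Delta/G\}$, and*

$$\alpha^3\ge\iota^C\,GL\Delta\,\rho^2.\tag{6}$$

*For every $\omega$-compressor, Algorithm 2 is $(\epsilon,\delta)$-LDP and $\alpha$-accurate, and has gradient complexity $\widetilde O(Q^\star)$.*

Up to logarithms, condition (6) is the utility $\rho^{4/3}$ of [17].

A trusted curator can run Algorithm 2 as a single client with $nm$ records. Since the hypotheses imply $\sqrt d\le nm\epsilon$, the second term in the bracket of (2) then falls to $O(\sqrt d)$. The factor $\min\{\sqrt n,G/\alpha\}$ and the dependence on $\epsilon$ are therefore the computational price of local privacy.

For the corollaries, take $G=L=\Delta=1$ and assume the hypotheses of Theorem 1, with a common constant $C$ in both theorems.

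**Corollary 1 (Passes and utility).** *An LDP protocol that attains utility $\alpha^2\le1/n$ with $P$ passes, meaning $Q=Pnm$, satisfies*

$$P=\widetilde\Omega(\epsilon\rho/\alpha^2).$$

*This is tight whenever $d\ge m$ and (6) holds.*

Suppose that $\epsilon$ and $\omega$ are constant and $\rho\le1/n$. Then polylogarithmically many passes cannot improve the utility of SoteriaFL beyond logarithms. Reaching utility $\rho^{4/3}$ takes $\widetilde\Omega(\rho^{-1/3})$ passes.

**Corollary 2 (Optimal cost at the utility of SoteriaFL).** *Let*

$$T_0=\frac{\sqrt n\,m\epsilon}{\sqrt{(1+\omega)d\log(1/\delta)}}\ge n.$$

*At utility $\alpha^2=1/T_0$, the optimal gradient complexity per client is*

$$\frac Qn=\widetilde\Theta\Big(T_0\sqrt{\frac{d+\min\{m,T_0/n\}}n}\Big).$$

The corresponding entry in [16, Table 2] is $T_0(1+\tau)m^{2/3}$. For $d\le m$, Corollary 2 improves it by a factor $\widetilde\Omega(\sqrt n\,m^{1/6})$.

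For $d$ polynomially larger than $(1+\tau)^2nm^{4/3}$, no LDP protocol attains that entry. For example, take $n=2$, $\omega=0$, $\epsilon=1$ and $d=m^{3/2}$. The entry is then about $m^{11/12}$, whereas $\widetilde\Omega(m)$ evaluations are necessary. This is consistent with the privacy theorem of [16], whose side condition $\epsilon<c'b^2T/m^2$ on the minibatch size $b$ fails here. It shows that no analysis or change of estimator can extend the tabulated bound to all dimensions.

## 6 Conclusion

We characterized the gradient complexity of nonconvex FL under record-level LDP, up to logarithmic factors that we did not optimize. Unbiased compression does not change this complexity when additional rounds are allowed. Algorithm 2 uses $\widetilde O((1+\omega)L\Delta/\alpha^2)$ rounds, and we make no optimality claim for that count. The lower bound needs at least two clients. It remains valid below the accuracy threshold (6), where we give no matching algorithm.

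# Appendix

Appendix A proves Theorem 1 and Lemma 2. Appendix B proves Lemma 1, Theorem 2 and the corollaries. Auxiliary notation is local to each subsection.

## A Proof of Theorem 1

We may assume $Q\le Q^\star$. Then $q:=\lceil16Q\rceil+1$ satisfies $\log q=O(\iota)$. By taking $C$ large, we can make $D$ exceed any fixed multiple of $\iota$.

**The instance is valid.** The condition on $\alpha$ implies $\alpha\le\iota^{-C}G$, so $G/(24\beta\Gamma)\ge1$. Hence

$$\nu\ge\frac1{64},\qquad Z\le132\nu,\qquad 3\beta\Gamma Z\le G.$$

The same condition gives

$$\frac\Delta{\beta\ell\Gamma}\ge\frac{L\Delta}{\beta\Gamma G}\ge2,\qquad (2\beta\Gamma)^3K\le\tfrac43\beta\Gamma L\Delta\le G^3.$$

In particular, $2\le K\le L\Delta/\alpha^2$. Since $n/n_1\le3$ and $n/n_2\le2$, Lemma 2(a) shows that (5) satisfies Assumption 1 for every realization, even with a lock removed. We also have

$$K\nu^2=\widetilde\Omega(\nu L\Delta/\alpha^2).\tag{7}$$

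Let $\bar z_k$ be the average of the hints for key $k$. Then $f(x)=\beta\ell\,(\Phi+\Psi(\cdot\,;\bar z))(x/\ell)$. Let $\mathcal E$ be the event that, for all indices,

$$\tfrac34\le\|\mu_k\|\le\tfrac32,\qquad \|\zeta_{i,k}\|,\|\xi_{i,j,k}\|\le2,\qquad \|\bar z_k-\mu_k\|\le\tfrac1{16}.$$

The first two conditions rule out clipping. Without clipping, $\bar z_k-\mu_k$ is an isotropic Gaussian with expected squared norm at most $2/64^2$. Gaussian norm concentration therefore gives

$$\Pr(\mathcal E^c)\le O(Knm)\,e^{-\Omega(D)}.$$

On $\mathcal E$, Lemma 2(b) shows that the dataset is admissible and that $\|\nabla f\|\ge4\alpha$ outside $\ell\mathcal X$.

**Counting queries.** A query at $x$ by a hint holder *reads hint $k$* if $x/\ell\in\operatorname{supp}w_k$. Let $b_k$ be the number of records whose hint $k$ is read. The supports are disjoint, so

$$Q\ge\sum_{k=1}^K\mathbb E[b_k\mathbf 1_{\mathcal E}].\tag{8}$$

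We also use a *second instance*. It replaces $\zeta_{i,k}+\xi_{i,j,k}$ by $\xi_{i,j,k}$ in (4), and $\sqrt{n_1}$ by $\sqrt{n_1m}$ in (3). Everything above remains true for it.

**Lemma 3 (Cost of one lock).** *For every $k$, the first instance satisfies*

$$\mathbb E[b_k\mathbf 1_{\mathcal E}]=\widetilde\Omega\Big(\nu^2\Big(\sqrt d+\frac d{m\epsilon}\Big)\Big),$$

*and the second satisfies $\mathbb E[b_k\mathbf 1_{\mathcal E}]=\Omega(\nu^2)$.*

By (7) and (8), the first instance gives the second term of (2), and the second instance gives the first term. The larger term is at least half their sum, which proves Theorem 1. ∎

### A.1 Proof of Lemma 3

Fix $k$ and drop it from the notation. Add a final turn in which a lock holder queries $\hat x$. The *virtual run* is the execution with the same coins and with lock $k$ removed. It agrees with the real run until a lock holder makes a query that touches that lock.

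**Step 1: a randomized stopping rule.** For $s\le q$, let $y_s$ be the unit vector along the $u$-block of the $s$-th lock-holder query in the virtual run. Put $y_s=0$ if the block is zero or the query does not exist. Missing queries are regarded as occurring in the last turn.

A referee who knows $\mu$ examines $y_1,\dots,y_q$ in order. Using independent coins, it accepts $y_s$ with probability

$$\pi_s=\min\{1,e^{\lambda(\langle y_s,\mu\rangle-1/4)}\},\qquad \lambda=8\log(64q).$$

It stops at the first acceptance, or after $y_q$. Let $\bar t$ be the turn in which it stops. Let $Y$ be the accepted vector, or zero if there is none. Let $J_{i,j}$ indicate that hint $k$ of record $(i,j)$ is read before turn $\bar t$ of the virtual run, and put $b=\sum_{i,j}J_{i,j}$.

On $\mathcal E$, a query with $\|u-\mu\|\le1/4$ satisfies $\langle u/\|u\|,\mu\rangle\ge\|u\|-1/4\ge1/4$, so it is accepted with certainty. The two runs therefore agree before turn $\bar t$, and

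$$\mathbb E[b_k\mathbf 1_{\mathcal E}]\ge\mathbb Eb-nm\Pr(\mathcal E^c).\tag{9}$$

By Markov's inequality, with probability at least $3/4$ the event $\mathcal E$ holds, the real run makes at most $q$ queries, and $\hat x\in\ell\mathcal X$. If in addition nothing is accepted, the two runs coincide, so the virtual run reaches $\ell\mathcal X$ within $q$ queries. By Lemma 2(c), that has probability at most $qKe^{-D/8}\le1/4$. Thus the referee accepts with probability at least $1/2$.

Since $\pi_s\,(1/8-\langle y_s,\mu\rangle)_+\le e^{-\lambda/8}$, it follows that

$$\mathbb E\langle Y,\mu\rangle\ge\frac18\cdot\frac12-qe^{-\lambda/8}=\frac3{64}.\tag{10}$$

Steps 2–4 concern the first instance. Sums over $i$ range over the hint holders.

**Step 2: the accepted vector correlates with the client noise.** Condition on the vectors $\mu+\nu\zeta_i$, the $\xi_{i,j}$, the passwords, the variables of the other keys, and the parties' coins. This fixes the virtual run. The conditional law of $\mu$ is Gaussian, and the gradient of its log-density is $-D(\mu-\nu^{-1}\sum_i\zeta_i)$.

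Averaging $Y$ over the referee's coins gives the bounded Lipschitz vector field

$$\bar Y(\mu)=\sum_s\pi_s\prod_{l<s}(1-\pi_l)\,y_s.$$

We have $\|\partial\bar Y/\partial\pi_s\|\le2\prod_{l<s}(1-\pi_l)$, and $\|\nabla_\mu\pi_s\|\le\lambda\pi_s$ almost everywhere. Hence $|\operatorname{div}\bar Y|\le2\lambda$. Integration by parts yields

$$\mathbb E\Big\langle Y,\ \mu-\frac1\nu\sum_i\zeta_i\Big\rangle=\frac1D\,\mathbb E\operatorname{div}\bar Y\le\frac{2\lambda}D\le\frac1{64}.$$

Together with (10), this gives

$$\mathbb E\Big\langle Y,\sum_i\zeta_i\Big\rangle\ge\frac\nu{32}.\tag{11}$$

**Step 3: the clients' contributions are orthogonal.** Let $\mathcal F_0$ be generated by $\mu$, the passwords, all variables belonging to other keys, and the coins of the referee, the server and the lock holders. Let $\mathcal F_t$ also contain the first $t$ messages of the virtual run. Then $\bar t$ is a bounded stopping time, and $Y$ is $\mathcal F_{\bar t}$-measurable.

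The private state of hint holder $i$ consists of $\zeta_i$, $(\xi_{i,j})_j$ and its coins. These states are independent given $\mathcal F_0$. Each message is determined by the past and by at most one of these states. By induction, the states remain independent given $\mathcal F_t$, and a message changes only its sender's conditional law.

The martingales $\mathbb E[\zeta_i\mid\mathcal F_t]$ therefore start at zero and move in disjoint turns. So the vectors $M_i:=\mathbb E[\zeta_i\mid\mathcal F_{\bar t}]$ are orthogonal in $L^2$. By (11) and $\|Y\|\le1$,

$$\sum_i\mathbb E\|M_i\|^2=\mathbb E\Big\|\sum_iM_i\Big\|^2\ge\frac{\nu^2}{1024}.\tag{12}$$

**Step 4: each record read contributes little.** Put

$$\delta'=\frac c{nm},\qquad \theta=\sqrt{\frac{2\log(1/\delta')}D}\le1,\qquad M_0=\min\{3,4m\epsilon\theta\}.$$

We claim that, with an absolute implied constant,

$$\mathbb E\|M_i\|^2\le\theta M_0\sum_j\mathbb EJ_{i,j}+O(m\delta').\tag{13}$$

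Fix $i$ and drop it. Let $X$ be any $\mathcal F_{\bar t}$-measurable vector with $\|X\|\le3$. We regard it as a fixed function of the stopped transcript and the variables generating $\mathcal F_0$. Then

$$\mathbb E\langle X,M\rangle=\mathbb E\langle X,\zeta\rangle=\sum_j\mathbb E\langle X,\xi_j\rangle=\sum_j\mathbb E[J_j\langle X,\xi_j\rangle].\tag{14}$$

For the second equality, the centered Gaussian $\zeta-\sum_j\xi_j$ is uncorrelated with every $\zeta+\xi_j$, and hence is independent of $X$. For the third, $(1-J_j)X$ does not depend on $\xi_j$, because changing an unread hint does not change the stopped run.

Let $X'$ be computed after replacing $\xi_j$ by an independent copy. It has the law of $X$ and is independent of $\xi_j$. The two datasets differ in one record. Thus, for every measurable $g$ with values in $[0,1]$, Definition 1 gives

$$\mathbb Eg(X,\xi_j)\le e^\epsilon\,\mathbb Eg(X',\xi_j)+\delta,\tag{15}$$

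and the same holds with $X$ and $X'$ exchanged.

By the Gaussian tail bound and (15), the event $H_j=\{|\langle X,\xi_j\rangle|>\theta\|X\|\}$ has probability $O(\delta')$. Also,

$$\mathbb E(\|\xi_j\|^2-4)_+\le\delta',\qquad \mathbb E(\|M\|^2-4)_+\le\delta'.\tag{16}$$

The first bound follows from Gaussian norm concentration. The second follows from the same bound for $\zeta$ and Jensen's inequality. Consequently,

$$\mathbb E\big[|\langle X,\xi_j\rangle|\mathbf 1_{H_j}\big]=O(\delta').\tag{17}$$

Let $A=\{\|M\|>M_0\}$. Applying (14) and (17) with $X=M\mathbf 1_{A^c}$ gives

$$\mathbb E[\|M\|^2\mathbf 1_{A^c}]\le\theta M_0\sum_j\mathbb EJ_j+O(m\delta').$$

It remains to show that $\mathbb E[\|M\|^2\mathbf 1_A]=O(m\delta')$. If $M_0=3$, this follows from (16), because $\|M\|^2\mathbf 1_A\le2(\|M\|^2-4)_+$.

Otherwise $M_0=4m\epsilon\theta$, and we take $X=\mathbf 1_AM/\|M\|$. Let $U$ and $U'$ be $\langle X,\xi_j\rangle$ and $\langle X',\xi_j\rangle$ clipped to $[-\theta,\theta]$. By symmetry, $\mathbb EU'_+=\mathbb EU'_-\le\theta\Pr(A)/2$. Applying (15) to the positive part, and its reverse to the negative part, gives

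$$\mathbb EU\le\sinh(\epsilon)\,\theta\Pr(A)+2\delta\le2\epsilon\theta\Pr(A)+2\delta.$$

By (14) and (17),

$$\mathbb E[\|M\|\mathbf 1_A]\le2m\epsilon\theta\Pr(A)+O(m\delta').$$

The first term on the right is at most half of the left side. So $\mathbb E[\|M\|\mathbf 1_A]=O(m\delta')$. Now use $\|M\|^2\le3\|M\|+2(\|M\|^2-4)_+$ and (16). This proves (13).

Sum (13) over $i$. The error terms total $O(c)$. Since $\nu\ge1/64$, this is below $\nu^2/2048$ for a small absolute constant $c$. Comparison with (12) gives

$$\mathbb Eb\ge\frac{\nu^2}{2048\,\theta M_0}=\widetilde\Omega\Big(\nu^2\Big(\sqrt d+\frac d{m\epsilon}\Big)\Big).$$

**Step 5: the second instance.** Step 1 is unchanged. Step 2, now conditioning on all the vectors $\mu+\nu\xi_{i,j}$, gives $\mathbb E\langle Y,\sum_{i,j}\xi_{i,j}\rangle\ge\nu/32$.

As in (14), we may replace the sum by $\sum_{i,j}J_{i,j}\xi_{i,j}$. Order its terms by the time at which they are first read. Each is a fresh $\mathcal N(0,I_D/D)$ vector given $\mu$ and the past. So the sum has expected squared norm $\mathbb Eb$, and $\mathbb Eb\ge\nu^2/1024$.

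In both instances, the lower bound on $\mathbb Eb$ is at least an absolute constant. For large $C$, the last term of (9) is less than half of that constant. The lemma follows. ∎

### A.2 Proof of Lemma 2

Fix a smooth function $\mathsf s$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. Put $\phi(v)=\mathsf s(2-2\|v\|)$. This bump equals one for $\|v\|\le1/2$ and zero for $\|v\|\ge1$. There is an absolute $c_1>0$ such that $\|\nabla\phi\|\ge c_1$ wherever $\phi\in[0.1,0.9]$. Let $\kappa$ be a sufficiently small absolute constant, and set $c_0=\kappa^4/11$.

**Modules.** A module consists of smooth functions $h^0,h,\chi$ and numbers $A,\Lambda,\bar B\ge1$ with $\bar B\le A$. The background $h^0$ is deterministic and is minimized at zero. The function $h$ is affine in the hints. The *flag* $\chi$ takes values in $[0,1]$ and does not depend on the hints.

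Each recursive step combines $B$ copies of a module. We maintain three properties.

- **(R)** If all hints have norm at most two, then $|h|\le A$. Moreover, $h^0$, $h$ and $A\chi$ have gradients bounded by $\Lambda\bar B$ and Hessians bounded by $\Lambda$. This also holds with a lock removed.
- **(D)** Under the hypothesis of part (b), $\|\nabla(h^0+h-\lambda\chi)(x)\|\ge c_0$ whenever $\chi(x)<1$ and $\lambda\ge0$.
- **(H)** Suppose that one lock is removed. An algorithm that sees $h$ and $\nabla h$, for all hints, at $q$ adaptive points hits $\operatorname{supp}\chi$ with probability at most $q\Sigma e^{-D/8}$. Here $\Sigma$ is the sum of the numbers $B$ used so far.

**The base module.** On $\mathbb R^D$, define $h^0$ by $h^0(0)=0$ and

$$\nabla h^0(u)=\varsigma(u):=\frac u{\|u\|}\int_0^{\|u\|}(1-\mathsf s(r-3))\,dr.$$

The map $\varsigma$ is $1$-Lipschitz, and its second derivative is bounded by an absolute constant. It is the identity for $\|u\|\le3$, and has norm in $[3,4]$ elsewhere. Set

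$$h(u)=-\langle z,\varsigma(u)\rangle,\qquad \chi(u)=\phi(4(u-\mu)).$$

This flag is the lock. Property (R) holds with $A=8$, $\bar B=1$ and $\Lambda=O(1)$. Property (H) holds because a removed lock has empty support.

For (D), first let $\|u\|\ge3$. Then $\chi$ vanishes near $u$, and the gradient has norm at least $3-2=1$. If $\|u\|<3$ and $\chi(u)<1$, then $\|u-\mu\|>1/8$. The derivative in the unit direction of $u-\mu$ is at least $\|u-\mu\|-\|z-\mu\|\ge1/16$.

**The recursive step.** Let $2\le B\le A$. Take copies $(h^0,h_a,\chi_a)$, $a=1,\dots,B$, on a common variable $x'$. They have independent passwords and their own keys and hints. Append coordinates $(Rt,Ry)\in\mathbb R\times\mathbb R^D$, where $R=A/\kappa$.

We build a descending tunnel through $B$ rooms. Each room ends in a wall with a small hidden hole. Raising the flag of copy $a$ tilts room $a$ toward its hole.

Draw new passwords $e_1,\dots,e_B$ independently and uniformly from the unit sphere. Define room centers and hole centers by

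$$p_1=0,\qquad p_{a+1}=p_a+2e_a,\qquad o_a=p_a+e_a/4.$$

Put $\phi_1(t,y)=\phi(y)$. For $2\le a\le B+1$, put

$$\phi_a(t,y)=\phi\Big(\frac{y-p_{a-1}}{r_a(t)}-2e_{a-1}\Big),\qquad r_a(t)=\frac18+\frac78\,\mathsf s(t-4a).$$

Thus $\phi_a=\phi(8(y-o_{a-1}))$ for $t\le4a$, and $\phi_a=\phi(y-p_a)$ for $t\ge4a+1$.

The *walls* are the intervals $[4a+2,4a+3]$ for $1\le a\le B$. On wall $a$, define

$$I=(1-\mathsf s(t-4a-2))\,\phi_a+\mathsf s(t-4a-2)\,\phi_{a+1}.$$

Between walls $a-1$ and $a$, set $I=\phi_a$. Use $\phi_1$ before the first wall and $\phi_{B+1}$ after the last. Then $I$ is smooth. With $t_*=30B$, let

$$\psi(t)=3\int_{-\infty}^t\big(\mathsf s(t'+2)-\mathsf s(t'-t_*)\big)\,dt',\qquad F_0=\sqrt{1+t^2+\kappa^4\|y\|^2},\qquad F=F_0-\psi I,$$

$$W_a=\big(\mathsf s(t-4a-1)-\mathsf s(t-4a-3)\big)\,\mathsf s(3-2\|y-p_a\|),\qquad g_a=4-\|y-o_a\|^2.$$

The $W_a$ have disjoint supports, and $0\le g_a\le4$ on $\operatorname{supp}W_a$. The new module is

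$$h^0_+=h^0+RF_0,\qquad h_+=-R\psi I+\sum_{a=1}^BW_a\,(h_a-A\chi_ag_a),\qquad \chi_+=\mathsf s(-F/B-31).$$

For $t\le4B+4$, we have $F\ge-\psi\ge-30B$. Hence

$$\operatorname{supp}\chi_+\subset\{t>4B+4,\ \phi_{B+1}>0\}.\tag{18}$$

**Verification of (R).** Set $A_+=100AB/\kappa$ and $\bar B_+=\max\{\bar B,B\}$. Then $|h_+|\le R(90B+9)+5A\le A_+$.

In the variables $(t,y)$, the first two derivatives of $\psi I$ and $F$ are $O(B)$. Those of $F_0$, $W_a$, $W_ag_a$ and $\chi_+$ are $O(1)$. Each derivative in the actual coordinates $(Rt,Ry)$ contributes a factor $1/R$. So the gradients required in (R) are

$$O(\Lambda\bar B+B+A_+/R)=O(\Lambda\bar B_+),$$

and the Hessians are

$$O\big(\Lambda+\Lambda\bar B/R+B/R+A_+/R^2\big)=O(\Lambda).$$

Thus (R) holds with $\Lambda_+=O(\Lambda)$.

**Verification of (D).** Put $E=\sum_aW_a(h_a/A-\chi_ag_a)$. The gradient of $h^0_++h_+$ in the appended coordinates is $\nabla_{t,y}(F+\kappa E)$, which we call the *outer gradient*. We have $\|\nabla_{t,y}E\|=O(1)$, uniformly in $\kappa$.

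By (18), wherever $\nabla\chi_+\ne0$, we are beyond all walls and $E$ vanishes locally. Subtracting $\lambda\chi_+$ there multiplies the outer gradient by a factor of at least one. Away from the walls, the cases below bound the outer gradient. It therefore suffices to take $\lambda=0$.

Assume $\chi_+<1$, that is, $F>-32B$. Note that $\|\nabla_yF_0\|\le\kappa^2$ everywhere, and that $\|\nabla F_0\|\ge\kappa^2/2$ when $|t|\ge1$.

*Case 1: $t\le5$.* Here $I=\phi(y)$ and $\nabla E=0$. The radial derivative of $F$ in $y$ is at least that of $F_0$.

- If $t\le-1$, then also $\partial_tF\le\partial_tF_0<0$. Hence $\|\nabla F\|\ge\|\nabla F_0\|\ge\kappa^2/2$.
- If $t\ge-1$ and $\|y\|\le1/2$, then $\partial_tF\le-2$.
- If $t\ge-1$ and $\|y\|\ge1/2$, the radial derivative is at least $\kappa^4\|y\|/\sqrt{26+\|y\|^2}\ge c_0$.

*Case 2: $\|y\|>t>5$.* Since $\|p_a\|\le2(a-1)$, both $I$ and $E$ vanish locally. The outer gradient is $\nabla F_0$, which has norm at least $\kappa^2/2$.

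In the remaining cases, $t>5$ and $\|y\|\le t$. Consequently $0.9\le\partial_tF_0\le1$ and $\psi\ge15$.

*Case 3: $t$ is in no wall.* Locally $I=\phi_a$ for some $a$. If $\phi_a\in[0.1,0.9]$, the $y$-gradient has norm at least $15c_1-O(\kappa)$.

Otherwise, differentiate along

$$V=\big(1,\ (r_a'/r_a)(y-p_{a-1})\big),$$

taking instead $V=(1,0)$ if $a=1$ or $\phi_a=0$. This vector has norm $O(1)$, and the derivative of $\phi_a$ along it is zero. The derivative of $F+\kappa E$ along $V$ is therefore $\partial_tF_0-\psi'\phi_a+O(\kappa)$.

- If $\phi_a<0.1$ or $t\ge t_*+1$, it is at least $0.6-O(\kappa)$.
- If $\phi_a>0.9$ and $t\le t_*$, it is at most $-1.7+O(\kappa)$.
- If $\phi_a>0.9$ and $t_*<t<t_*+1$, then $F\le(t_*+1)/0.9-2.7t_*<-32B$, which is excluded.

*Case 4: $t$ is in wall $a$.* If $\|y-p_a\|\ge1$, then $I=0$ and $\nabla I=0$, so the $t$-derivative is at least $0.9-O(\kappa)$. If $\|y-o_a\|\le1/16$, then $I=1$ and $\nabla I=0$, so it is at most $-2+O(\kappa)$.

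At all other points, $W_a=1$ and $\nabla W_a=0$. The gradient in $x'$ is

$$\nabla(h^0+h_a)-Ag_a\nabla\chi_a.$$

If $\chi_a(x')<1$, its norm is at least $c_0$, by (D) for copy $a$.

If $\chi_a(x')=1$, differentiate in the unit direction of $y-o_a$. Both bumps in $I$ are nonincreasing in this direction. This is clear for $\phi(8(y-o_a))$. The bump $\phi(y-p_a)$ has nonzero gradient only when $\|y-p_a\|>1/2$, and then $\langle y-p_a,y-o_a\rangle>0$. So the derivative of $F+\kappa E$ is at least

$$2\kappa\|y-o_a\|-\kappa^2\ge\kappa/8-\kappa^2.$$

For a sufficiently small absolute $\kappa$, every case gives gradient norm at least $c_0$.

**Verification of (H).** Suppose that the removed lock belongs to copy $a$. Form a reduced function by deleting from $h_+$ the term $W_aA\chi_ag_a$, all bumps $\phi_l$ with $l>a$, and all terms containing $W_l$ with $l>a$. The reduced function does not depend on $e_a,\dots,e_B$.

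The $y$-supports of $\phi_{l+1}$ and $W_{l+1}$ lie in the cone

$$C_l=\{y:\langle y-p_l,e_l\rangle>\tfrac12\|y-p_l\|\}.$$

Hence the original and reduced functions agree near a query unless $x'\in\operatorname{supp}\chi_a$ or $y\in C_l$ for some $l\ge a$. By (18), hitting $\operatorname{supp}\chi_+$ also requires $y\in C_B$.

Run the algorithm on the reduced function. Conditional on everything outside copy $a$, this run can be simulated with $q$ queries to $h_a$. It therefore hits $\operatorname{supp}\chi_a$ with probability at most $q\Sigma e^{-D/8}$.

For $l\ge a$, the queries of this run and the point $p_l$ are independent of $e_l$. For a unit vector $v$, the spherical cap $\{e:\langle v,e\rangle\ge1/2\}$ has measure at most $e^{-D/8}$ [5, Lemma 2.2]. So the run hits one of the cones with probability at most $qBe^{-D/8}$.

If neither event occurs, the runs on the two functions coincide and miss $\operatorname{supp}\chi_+$. This proves (H) with $\Sigma_+=\Sigma+B$.

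**Assembly.** While the current module has $K'<K$ locks, apply the recursive step with

$$B=\min\{2K',\ K/K',\ 2^{\lceil(\log_2K)/3\rceil}\}.$$

This is allowed because $A\ge8K'$ throughout. The first option doubles $1+\log_2K'$, the second occurs at most once, and the third occurs at most three times. So there are $S\le\log_2(1+\log_2K)+4$ steps. At the end,

$$A\le2^{O(S)}K,\qquad \Lambda\le2^{O(S)},\qquad \bar B\le2K^{1/3},\qquad \Sigma\le K,$$

and the dimension is $D+S(D+1)$.

Set $\Phi=h^0+h|_{z=0}$, $\Psi=h-h|_{z=0}$ and $\mathcal X=\operatorname{supp}\chi$. Unrolling the recursion shows that $\Psi$ has the stated form, with $w_k$ a product of one function $W_a$ from each level. These products have disjoint supports, and their first two derivatives are $O(S^2)$. Together with (R), this proves (a). The initial gap in (b) is at most $2A$, and the gradient bound is (D). Part (c) is (H). ∎

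## B Proofs for Sections 3 and 5

We use two standard facts.

- **Gaussian mechanism** [11, Theorem A.1]. Let $\epsilon_1\le1$. Two Gaussians with covariance $s^2I$ and means at distance at most $h$ are $(\epsilon_1,\delta_0)$-indistinguishable if $s\epsilon_1>h\sqrt{2\log(1.25/\delta_0)}$.
- **Advanced composition** [15]. Let the parameters $(\epsilon_t,\delta_t)$ be fixed, and put $V=\sum_t\epsilon_t^2$. For every $\delta''\in(0,1)$, an adaptive composition of $(\epsilon_t,\delta_t)$-private mechanisms is $\big(V+\sqrt{2V\log(1/\delta'')},\ \delta''+\sum_t\delta_t\big)$-private.

### B.1 Proof of Lemma 1

Before compression, the estimate is unbiased. Its variance is at most

$$c^2\Big(\frac{1-r/n}r+\frac{1-p}{rpm}+\frac{d\sigma^2}r\Big)\le\frac{3c^2}N.$$

Indeed, either $r=n$ or $r\ge N$, and either $p=1$ or $rpm\ge N$.

Each compression step multiplies $\mathbb E\|g_i-s_i\|^2$ by at most $1-1/(1+\omega)$. Also $\mathbb E\|g_i\|^2\le c^2(1+2r/N)\le3nc^2$. By Minkowski's inequality, compression adds at most $c/\sqrt N$ to the root mean squared error. The error bound follows because $\sqrt3+1\le3$.

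The expected number of records read is $rpm\le\min\{nm,N\}+\varkappa r/\sigma$, which is the stated bound.

For privacy, condition on the inclusion of every record except the changed one. The two laws of $g_i$ are $(1-p)P_0+pP_1$ and $(1-p)P_0+pP_1'$, where the three Gaussians have means within $2c/(pm)$ of each other. Since $\epsilon_0\le1$, we have $\epsilon_1:=\varkappa/(pm\sigma)\le1$, and the Gaussians are pairwise $(\epsilon_1,\delta_0)$-indistinguishable. For any event $E$, it follows that

$$p\big(P_1(E)-P_1'(E)\big)\le p(e^{\epsilon_1}-1)\min\{P_0(E),P_1'(E)\}+\delta_0.$$

The minimum is at most the probability of $E$ under the second mixture, and $p(e^{\epsilon_1}-1)\le2p\epsilon_1=\epsilon_0$. Thus $g_i$ is $(\epsilon_0,\delta_0)$-private. Compression is post-processing. ∎

### B.2 Proof of Theorem 2

Steps have length at most $\bar\alpha/L$, and $G\le2^S\bar\alpha$. So $\|\varphi_{i,j}\|\le2^s\bar\alpha$ at level $s$. The hypotheses give $2^S\le T$. Hence the number $T_s$ of steps at level $s$ is at most $2T/2^s$. Write $r_s=\min\{n,\gamma N_s\}$.

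**Utility.** Let $e_t=\|v^t-\nabla f(x^t)\|$. The vector $v^t$ is a sum of at most $S+1$ outputs of Algorithm 1, whose targets telescope to $\nabla f(x^t)$. By Lemma 1, each has root mean squared error at most $\bar\alpha/(S+1)$. Therefore $\mathbb Ee_t^2\le\bar\alpha^2$.

Smoothness gives

$$f(x^{t+1})\le f(x^t)-\frac{\bar\alpha}L\Big(\|v^t\|-e_t-\frac{\bar\alpha}2\Big).$$

Summing yields $\frac1T\sum_t\|v^t\|\le\bar\alpha+\bar e$, where $\bar e=\frac1T\sum_te_t$. The output index $\hat t$ thus satisfies $\|v^{\hat t}\|\le2(\bar\alpha+\bar e)$ and $\mathbb Ee_{\hat t}^2\le2\bar\alpha^2$. It follows that

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le(4+\sqrt2)\bar\alpha\le\alpha.$$

**Privacy.** Fix a client. Its participation pattern is independent of the data. By Chernoff's bound, with probability at least $1-\delta/3$ it participates at most $2T_sr_s/n+O(\iota)$ times at every level $s$. Condition on such a pattern.

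We have $N_s/r_s\le N_S/n+1/\gamma$ and $4^S\le T2^S$. So the squared privacy parameters from Lemma 1 sum to

$$V\le\sum_s\Big(\frac{2T_sr_s}n+O(\iota)\Big)\frac{4\varkappa^2dN_s}{m^2r_s}\le\iota^{C_1}\frac d{m^2}\Big(\frac{T2^S}n+\frac1\gamma\Big),$$

where $C_1$ is an absolute constant that does not depend on $C$.

Now $T2^S=O(GL\Delta/\alpha^3)$. For large $C$, condition (6) and the choice of $\gamma$ give $V\le\epsilon^2/(16\log(3/\delta))$. In particular, every individual parameter is at most one, as Lemma 1 requires. Advanced composition with $\delta''=\delta/3$ gives $(\epsilon,2\delta/3)$-privacy for this pattern. The exceptional patterns add $\delta/3$.

**Gradient complexity.** Each record read costs at most two gradients. By Lemma 1,

$$Q\le\sum_{s=0}^S\frac{4T}{2^s}\sqrt{N_s}\Big(\sqrt{\min\{nm,N_s\}}+\varkappa\sqrt{dr_s}\Big).$$

Here $\sqrt{N_s}/2^s=3(S+1)$, $r_s\le\gamma\min\{n,N_S\}$ and $N_S=\widetilde O(G^2/\alpha^2)$. Since $\sqrt{d\gamma}=\widetilde O(\sqrt d+d/(m\epsilon))$, we obtain $Q=\widetilde O(Q^\star)$. ∎

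### B.3 Proofs of Corollaries 1 and 2

If $\alpha^2\le1/n$, Theorem 1 gives $Pnm=\widetilde\Omega(\sqrt{nd}/\alpha^2)$. This is the bound in Corollary 1.

If (6) also holds, then $\rho^2\le\alpha^3\le1/n$, so $m\epsilon\ge\sqrt d$. Therefore

$$Q^\star=\Theta\Big(\alpha^{-2}\sqrt{nd+\min\{nm,\alpha^{-2}\}}\Big).\tag{19}$$

For $d\ge m$, this is $\Theta(\sqrt{nd}/\alpha^2)$, and Theorem 2 gives tightness.

In Corollary 2, we have $\alpha^4\ge\rho^2$ and $\alpha\le\iota^{-C}$, so (6) holds. Substitute $\alpha^{-2}=T_0$ in (19) and divide by $n$. ∎
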